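# KL-Regularized RLHF with Multiple Reference Models: Short Proofs by Comparing Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Aminian, Asadi, Shenfeld and Mroueh solved the reverse KL-regularized alignment problem with several reference models and bounded the sample complexity of the resulting policy. We give short, self-contained proofs of these results. The exact solution and its value follow from one application of the arithmetic–geometric mean inequality. The $O(1/n)$ sub-optimality bound follows from dividing the difference of two policies by the difference of their logarithms. This step replaces the differentiation of softmax policies, the mean value theorem and the intermediate policy used in earlier proofs. The same identity bounds the optimality gap. We also prove the required estimate for the reward model directly, which reduces the factor $128R_{\max}^2e^{4R_{\max}}$ to $16e^{R_{\max}}$.

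## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits a reward to preference data and then maximizes that reward, with a Kullback–Leibler (KL) penalty that keeps the policy near a reference model. When several pretrained models are available, one can penalize a weighted average of the divergences from all of them.

The main theorem of Aminian et al. [1, Theorem 5.1] identifies the optimal policy for this objective as an exponential tilt of the geometric mean of the references. Their two main statistical results [1, Theorems 5.2 and 5.3] bound the loss caused by learning the reward from $n$ comparisons. The proofs use two divergence decompositions, functional derivatives, a sensitivity formula for softmax policies, the mean value theorem, and an imported bound for maximum likelihood estimation (MLE).

We reprove all three theorems, keeping their numbering, and use no lemma from [1] or from the RLHF literature. The contributions are the following.

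- We obtain the exact solution, its uniqueness and its value from a single chain of inequalities, without normalizing the references or guessing the optimizer.
- We derive both statistical bounds from one algebraic identity, which involves only the true and the learned policy.
- We include a short proof of the MLE bound, with better dependence on the reward range.

The gain for the first theorem is small. Its known proofs are already short, and ours is a direct form of the same classical convexity argument. The substantial simplification is in the statistical theorems. The printed form of [1, Theorem 5.2] also needs two qualifications, about rare prompts and very small reward ranges. We state them in Remark 5.4 and show in Appendix B that neither can simply be dropped.

## 2 Related Works

**Multiple References:** Le et al. [2] optimized a lower bound on the multiple-reference objective, and [1] gave the exact solution. Without a reward, the solution is the logarithmic opinion pool; see Heskes [3]. The usual derivation with a reward rewrites the objective as a constant minus a divergence from a normalized candidate. Rafailov et al. [4] do this for one reference and He et al. [5] for two. Our derivation is the log-sum inequality [6, Theorem 2.7.1] in multiplicative form.

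**Theoretical Foundation of RLHF:** Zhao et al. [7] proved the $O(1/n)$ rate for one reference. They differentiate the gap with respect to the reward and apply the mean value theorem, which produces a variance under an intermediate policy. Later analyses use this decomposition [8, 9] or Taylor's formula for the log-partition function [10]. For forward KL, Zhao et al. [11] avoid the mean value theorem through convex analysis and pessimism. Closest to our perturbation bound is the forward KL argument of Erol and Guo [12], which combines Bregman identities, a Hessian bound and a pair of dual norms. Our argument needs none of these three ingredients.

**Origins of the Tools:** The logarithmic mean serves as a discrete chain rule in the work of Maas [13]. Its use to express a change of normalizing constant as a weighted average goes back to the index numbers of Sato [14] and Vartia [15]. Applying Markov's inequality to the square root of a likelihood ratio is classical; see Wong and Shen [16]. Our contribution is to use these ideas to shorten the RLHF analysis.

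## 3 Preliminaries

**Notations:** The prompt set $\mathcal X$ and response set $\mathcal Y$ are finite. Logarithms are natural, and $\sigma(t)=1/(1+e^{-t})$. We write $\mathrm{KL}(p\|q)=\sum_{y:p(y)>0}p(y)\log(p(y)/q(y))$, which is $+\infty$ if $q$ vanishes somewhere on the support of $p$.

We use two standard facts about means.

1. If $\lambda_j>0$, $\sum_j\lambda_j=1$ and $t_j\ge0$, then $\prod_jt_j^{\lambda_j}\le\sum_j\lambda_jt_j$, with equality exactly when all $t_j$ agree (AM–GM).
2. If $w_j\ge0$ and $\sum_jw_j(t_j-c)=0$, then $\sum_jw_j(t_j-c)^2\le\sum_jw_j(t_j-\mu)^2$ for every $\mu$. The two sides differ by $(c-\mu)^2\sum_jw_j$.

**Definition 3.1 (Logarithmic Mean).** For $a,b>0$, let
$$L(a,b)=\frac{a-b}{\log a-\log b}\quad(a\ne b),\qquad L(a,a)=a.$$

The function $L$ is symmetric, and $\log(a/b)\ge(a-b)/a$ for $a>b$. Hence
$$0<L(a,b)\le\max(a,b).\tag{1}$$

## 4 Problem Formulation

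Fix $\gamma>0$, reference policies $\pi_{\mathrm{ref},1},\dots,\pi_{\mathrm{ref},K}$, and weights $\alpha_i>0$ that sum to one. For a reward $r:\mathcal X\times\mathcal Y\to\mathbb R$ and a prompt $x$, the objective is
$$J_r(\pi;x)=\sum_y\pi(y|x)r(x,y)-\frac1\gamma\sum_{i=1}^K\alpha_i\,\mathrm{KL}\big(\pi(\cdot|x)\,\|\,\pi_{\mathrm{ref},i}(\cdot|x)\big).$$
Put
$$g(y|x)=\prod_{i=1}^K\pi_{\mathrm{ref},i}(y|x)^{\alpha_i},\qquad q(y|x)=\frac{g(y|x)}{\sum_{y'}g(y'|x)},\qquad \pi_r(y|x)=\frac{q(y|x)e^{\gamma r(x,y)}}{\sum_{y'}q(y'|x)e^{\gamma r(x,y')}}.$$
The policy $q$ is denoted $\widehat\pi_{\boldsymbol\alpha,\mathrm{ref}}$ in [1]. These formulas require the references to share at least one response at $x$. Otherwise the objective is identically $-\infty$.

**Preference Dataset:** As in [1, Algorithm 1], each of $n$ independent samples consists of a prompt $X\sim\rho$, two independent responses $Y,Y'\sim q(\cdot|X)$, and a preference $S\in\{-1,1\}$. Preferences follow the Bradley–Terry model with true reward $r^\star$:
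$$\mathbb P(S=s\mid X,Y,Y')=\sigma\big(s\,[r^\star(X,Y)-r^\star(X,Y')]\big).$$
The estimate $\widehat r$ is any maximizer of the likelihood over a class $\mathcal R$.

**Gaps:** The sub-optimality gap and the optimality gap of $\pi_r$ are
$$\mathcal J^\gamma(r;x)=J_{r^\star}(\pi_{r^\star};x)-J_{r^\star}(\pi_r;x),\qquad \mathcal J(r;x)=\sum_y\big(\pi_{r^\star}(y|x)-\pi_r(y|x)\big)r^\star(x,y).$$
In [1] the first gap is written with the single penalty $\mathrm{KL}(\pi\|q)$. That changes the objective by a term independent of $\pi$, so the gap is the same.

### 4.1 Assumptions

Only the statistical results use the following assumptions.

**Assumption 4.1 (Bounded Reward).** Both $r^\star$ and $\widehat r$ take values in $[0,R_{\max}]$.

**Assumption 4.2 (Finite Class).** The class $\mathcal R$ is finite and contains $r^\star$.

**Assumption 4.3 (Coverage of Two Policies).** Whenever $\rho(x)>0$, both $\pi_{r^\star}(\cdot|x)$ and $\pi_{\widehat r}(\cdot|x)$ are at most $C\,q(\cdot|x)$.

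The proof in [1] applies a local KL-ball coverage condition to policies on the path from $\pi_{r^\star}$ to $\pi_{\widehat r}$. Assumption 4.3 asks for this only at the two ends, and then holds with their constant $C=C_{\boldsymbol\alpha,\varepsilon_{\mathrm{rkl}}}$. Any ball of radius at least $\gamma R_{\max}$ contains both ends, since $\pi_r\le e^{\gamma R_{\max}}q$ for rewards in $[0,R_{\max}]$.

## 5 RLHF from Multiple Reference Models via Reverse KL Divergence

The proofs are in Appendix C. Their only auxiliary statistical input is proved in Appendix A.

### 5.1 Exact Solution

**Theorem 5.1.** *For every reward $r$ and prompt $x$, the unique maximizer of $J_r(\cdot\,;x)$ is $\pi_r(\cdot|x)$. The maximum is*
$$\frac1\gamma\log\sum_ye^{\gamma r(x,y)}\prod_{i=1}^K\pi_{\mathrm{ref},i}(y|x)^{\alpha_i}.$$

The reason is that $e^{\gamma J_r(\pi;x)}$ is a geometric mean with weights $\pi$, and $\pi$ cancels from the corresponding arithmetic mean.

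### 5.2 Main Results

**Theorem 5.2.** *Let Assumptions 4.1–4.3 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\mathbb E_{X\sim\rho}\,\mathcal J^\gamma(\widehat r;X)\le16\,\gamma\,C\,e^{R_{\max}}\,\frac{\log(|\mathcal R|/\delta)}{n}.$$

**Theorem 5.3.** *Under the same assumptions and on the same event,*
$$\mathbb E_{X\sim\rho}\,\mathcal J(\widehat r;X)\le2\gamma R_{\max}\,e^{R_{\max}/2}\sqrt{\frac{2C\log(|\mathcal R|/\delta)}{n}}.$$

**Remark 5.4 (Relation to the Original Statements).**

*Prompts.* The bounds in [1] are displayed at a fixed prompt, and a footnote there gives the averaged version. Ours give the averaged version, and also the fixed-prompt version when the data are collected at that prompt (take $\rho$ to be a point mass). For general $\rho$, the sub-optimality gap is nonnegative, so Theorem 5.2 holds at every $x$ in the support with an extra factor $1/\rho(x)$. Without some dependence on $\rho(x)$, the fixed-prompt claim is false.

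*Reward range.* In place of $16e^{R_{\max}}$, [1, Theorem 5.2] has $128R_{\max}^2e^{4R_{\max}}$. Our factor is smaller for all $R_{\max}\ge1/4$, because then $8R_{\max}^2e^{3R_{\max}}\ge e^{3/4}/2>1$. For $R_{\max}<1/4$ we prove our bound but do not recover the printed constant, which is false for sufficiently small $R_{\max}$.

*Optimality gap.* The bound in [1, Theorem 5.3] is an $O(1/n)$ term plus
$$8C'R_{\max}e^{2R_{\max}}\sqrt{2C\log(|\mathcal R|/\delta)/n}$$
for an unspecified constant $C'$. Theorem 5.3 gives this for every $R_{\max}$, with $C'=\gamma/4$ and without the first term. For $R_{\max}\ge1/8$ it also gives the value $C'=2\gamma R_{\max}+1$ that appears in their proof.

## 6 Discussion

**Comparison of the Proofs:** Table 1 shows what replaces each step of [1].

| Step | Proof in [1] | Proof here |
|---|---|---|
| Exact solution | Two divergence decompositions, then nonnegativity of KL | AM–GM |
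| Reduction to reward error | Functional derivative and concavity | Optimality of the learned policy |
| Quadratic bound | Softmax sensitivity, shift invariance, mean value theorem | Identity (3) |
| Optimality gap | A second mean value argument, then Cauchy–Schwarz | Identity (3), then Cauchy–Schwarz |
| Reward estimation | Imported from [17] | Lemma A.1 |

*Table 1: Ingredients of the two proofs.*

The mean value step in [1] keeps only the diagonal of the softmax Jacobian, although all coordinates of the reward vary together. Identity (3) is an exact substitute for that step.

**Extension to Forward KL:** Suppose the penalty is $\sum_i\beta_i\mathrm{KL}(\pi_{\mathrm{ref},i}\|\pi)$, with positive weights summing to one, and that $\bar q=\sum_i\beta_i\pi_{\mathrm{ref},i}$ has full support. The maximizer is then $\bar q/(\gamma(\lambda_r-r))$ for a normalizing constant $\lambda_r(x)$ [1, 11].

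For the maximizers $p,p'$ of $r^\star,r$, identity (3) holds with $w=pp'/\bar q$ and $c=\lambda_{r^\star}-\lambda_r$. If both policies are at most $C\bar q$, then $w\le C^2\bar q$. With data drawn from $\bar q$, the proof of Theorem 5.2 therefore gives the same bound with $C^2$ in place of $C$. Fast rates with quadratic coverage dependence were obtained for reward feedback in [11, 12].

## 7 Conclusion and Future Works

The exact solution in [1] follows from comparing a geometric mean with an arithmetic mean. The statistical guarantees follow from comparing a logarithmic mean with a maximum, together with a short likelihood calculation. Our analysis still requires coverage of the learned policy. It would be interesting to see whether the same weights shorten the pessimistic analyses [8, 11] that remove this requirement.

## Appendix A: Technical Tools

Measure the error of a reward $r$ by
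$$V(r;x)=\operatorname{Var}_{Y\sim q(\cdot|x)}\big[r^\star(x,Y)-r(x,Y)\big],\qquad V(r)=\mathbb E_{X\sim\rho}V(r;X).$$

**Lemma A.1.** *Under Assumptions 4.1 and 4.2, with probability at least $1-\delta$,*
$$V(\widehat r)\le16e^{R_{\max}}\frac{\log(|\mathcal R|/\delta)}{n}.$$

*Proof.* Fix $r\in\mathcal R$ with values in $[0,R_{\max}]$. For one sample, put
$$a=r^\star(X,Y)-r^\star(X,Y'),\qquad b=r(X,Y)-r(X,Y').$$
Then $|a|,|b|\le R_{\max}$. Since $Y,Y'$ are i.i.d. given $X$, we also have $\mathbb E(a-b)^2=2V(r)$.

If $\widehat r=r$, the likelihood ratio of $r$ to $r^\star$ is at least one. Markov's inequality for its square root, with independence of the samples, gives
$$\mathbb P(\widehat r=r)\le(\mathbb EA)^n,\qquad A=\sqrt{\sigma(a)\sigma(b)}+\sqrt{\sigma(-a)\sigma(-b)}.$$
Using first $\sigma(t)+\sigma(-t)=1$, then $\sigma(t)=e^{t/2}/(2\cosh(t/2))$, and finally $|\sinh t|\ge|t|$ and $\cosh t\le e^{|t|}$,
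$$1-A^2=\Big(\sqrt{\sigma(a)\sigma(-b)}-\sqrt{\sigma(-a)\sigma(b)}\Big)^2=\frac{\sinh^2\frac{a-b}{4}}{\cosh\frac a2\cosh\frac b2}\ge\frac{(a-b)^2}{16e^{R_{\max}}}.$$
Therefore
$$\mathbb P(\widehat r=r)\le(\mathbb EA^2)^{n/2}\le\Big(1-\frac{V(r)}{8e^{R_{\max}}}\Big)^{n/2}\le\exp\Big(-\frac{nV(r)}{16e^{R_{\max}}}\Big).$$
This is at most $\delta/|\mathcal R|$ for each such $r$ that violates the claimed bound. Sum over those $r$. ∎

## Appendix B: Discussion of the Qualifications in Remark 5.4

One example justifies both qualifications. It is not used in the proofs.

Take prompts $x_0,x_1$, responses $\{0,1\}$ and uniform references, so that $C=2$ covers every policy. Let $R=R_{\max}\le1$ and $\mathcal R=\{r_0,r_1\}$, where $r_k(x_0,y)=R\,\mathbf 1\{y=k\}$ and $r_k(x_1,y)=0$. Set $\gamma=1/R$, $\delta=1/4$ and $n=10^5$.

If the wrong reward is selected, the true and learned policies at $x_0$ are $(\sigma(1),\sigma(-1))$ and its mirror image. Their penalties agree, so
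$$\mathcal J^\gamma(\widehat r;x_0)=R\tanh(1/2)>0.46R.$$
The printed bound of [1, Theorem 5.2] is $256Re^{4R}(\log8)/10^5<0.3R$. It therefore fails at $x_0$ whenever the selection is wrong.

The error probabilities under $r^\star=r_0$ and $r^\star=r_1$ sum to at least $1-\tau$, where $\tau$ is the total variation distance between the two laws of the dataset. Since $n$ is fixed, $\tau\to0$ in each of the following limits:

- $R=1$ and $\rho(x_0)\to0$;
- $\rho(x_0)=1$ and $R\to0$.

In either limit, one of the error probabilities eventually exceeds $\delta=1/4$. The first limit refutes a fixed-prompt bound that ignores $\rho$. The second refutes the printed constant for small $R_{\max}$, even in the averaged version.

## Appendix C: Proofs and Details of Section 5

We suppress the prompt $x$ whenever it is fixed.

**Proof of Theorem 5.1.** Put $m(y)=g(y)e^{\gamma r(y)}$, and let $T$ be the support of a policy $\pi$. The definition of $J_r$, together with $\sum_i\alpha_i=1$, gives the equality below, and AM–GM gives the first inequality:
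$$e^{\gamma J_r(\pi)}=\prod_{y\in T}\Big(\frac{m(y)}{\pi(y)}\Big)^{\pi(y)}\le\sum_{y\in T}m(y)\le\sum_ym(y).\tag{2}$$
An infinite penalty makes both sides of the equality zero. Both inequalities are tight exactly when $m/\pi$ is constant on $T$ and $m$ vanishes outside $T$. This says that $\pi=m/\sum_ym(y)=\pi_r$. ∎

**Proof of Theorem 5.2.** Fix $x$ with $\rho(x)>0$ and work on the support of $q$. Write
$$p=\pi_{r^\star},\qquad p'=\pi_{\widehat r},\qquad \Delta=r^\star-\widehat r,\qquad w(y)=L\big(p(y),p'(y)\big).$$
By (1) and Assumption 4.3, $0<w\le Cq$. The form of the two policies gives $\log p-\log p'=\gamma(\Delta-c)$ for a constant $c$. Multiplying by $w$,
$$p-p'=\gamma\,w\,(\Delta-c).\tag{3}$$
The left side sums to zero, so $c$ is the $w$-weighted mean of $\Delta$. Fact 2 of Section 3, with $\mu=\sum_yq\Delta$, yields
$$\sum_yw(\Delta-c)^2\le\sum_yw(\Delta-\mu)^2\le C\,V(\widehat r;x).\tag{4}$$
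Theorem 5.1 gives $J_{\widehat r}(p')-J_{\widehat r}(p)\ge0$. Adding this quantity to the gap cancels all the penalties:
$$\mathcal J^\gamma(\widehat r;x)\le\sum_y(p-p')\Delta=\sum_y(p-p')(\Delta-c)=\gamma\sum_yw(\Delta-c)^2\le\gamma C\,V(\widehat r;x).$$
Average over $x$ and apply Lemma A.1. ∎

**Proof of Theorem 5.3.** Keep the same notation. By (1), $\sum_yw\le\sum_y(p+p')=2$. Now (3), Cauchy–Schwarz and (4) give
$$\mathcal J(\widehat r;x)=\sum_y(p-p')\Big(r^\star-\frac{R_{\max}}2\Big)\le\frac{\gamma R_{\max}}2\sum_yw\,|\Delta-c|\le\frac{\gamma R_{\max}}2\sqrt{2C\,V(\widehat r;x)}.$$
Average over $x$, use $\mathbb E\sqrt{V(\widehat r;X)}\le\sqrt{V(\widehat r)}$, and apply Lemma A.1. ∎
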